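\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\tp}{^{\mathsf{T}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}

\begin{document}

\title{Sharp regret exponents for adaptive indefinite linear quadratic control of Gaussian systems with a known stabilizing gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive linear quadratic control of fully observed discrete-time systems with nondegenerate Gaussian noise, when the state weight $Q$ need not be positive semidefinite. Consider the systems whose Riccati equation has a stabilizing solution $X$ with $\Psi=R+B\tp XB>0$. Suppose that a stabilizing gain is known and that $A$, $B$, $X$ and $\Psi^{-1}$ are bounded. In state dimension $n$, we construct a controller whose expected regret over a given horizon $T$ is $O(T^{2n/(2n+1)})$. For every $n$ there are weights for which no controller does better, even if the plant is stable and only its actuator gain is unknown. If $Q$ is nonsingular, then near any system whose Riccati closed loop has poles on the unit circle, of largest multiplicity $k$, the minimax regret has exact order $T^{2k/(2k+1)}$. The bounds match without logarithmic factors. If the bound on $\Psi^{-1}$ is dropped, the minimax regret can be linear.
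\end{abstract}

\section{Introduction}
An infinite-horizon linear quadratic (LQ) problem is solved by the stabilizing solution of an algebraic Riccati equation (ARE), and such a solution may exist although the state weight $Q$ has negative eigenvalues. This happens, for example, when output energy is rewarded and input energy is charged. If the system matrices are unknown, one can ask whether the optimal average cost is still reachable, and how much is lost on the way.

The first question was answered with weighted least squares in \cite{guo,dgp} under controllability and observability, and in \cite{lztl} under stabilizability and detectability. Liu and Zhao \cite{lz} recently treated indefinite $Q$, assuming only that the ARE has a stabilizing solution. Their result is asymptotic and has no rate. The second question concerns the regret over $T$ steps. For positive definite weights and a known stabilizing gain, the minimax regret is $\sqrt T$ up to logarithms \cite{sf,cck}. The lower bounds closest to ours show that the coefficient of $\sqrt T$ is large for systems that are hard to regulate \cite{zs}, and can be exponential in the dimension \cite{tz}. Recent work separates logarithmic or polylogarithmic regret from $\sqrt T$ regret in structured and degenerate problems \cite{zl,vzl}. In all these lower bounds the power of $T$ is at most $1/2$.

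We show that under the assumption of \cite{lz} the power itself changes. The simplest instance is
\[
x(t+1)=\tfrac12x(t)+bu(t)+w(t)
\]
with stage cost $u^2-x^2$ and unknown $b$ slightly below $1/2$. The plant is stable and controllable, and the Riccati solution is bounded. However, the optimal closed-loop pole tends to $1$ as $b\to1/2$, and the minimax regret has order $T^{2/3}$. When more poles meet on the unit circle, the power increases.

Our results, all for nondegenerate Gaussian noise, are the following.
\begin{enumerate}
\item Suppose that the Riccati closed loop of a stabilizable system has a Jordan block of size $k$ on the unit circle, and that $(A,Q)$ has no unobservable mode there. Then every controller has regret at least $cT^{2k/(2k+1)}$ on one of two nearby systems, both of which satisfy the assumption of \cite{lz}.
\item On bounded classes with a known stabilizing gain, where at most $k$ closed-loop poles cluster at any point of the circle, regret $CT^{2k/(2k+1)}$ is attainable. This gives the exact local rate for nonsingular $Q$, and the exact worst rate $T^{2n/(2n+1)}$ in dimension $n$.
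\item These classes include a bound on $(R+B\tp XB)^{-1}$. Without it, a family of stable two-state systems has linear minimax regret. The convergence in \cite{lz} therefore cannot be made uniform, even when $A$, $B$ and $X$ are bounded.
\end{enumerate}

Several tools are borrowed. The lower bounds use Le Cam's two-point method. Lemma \ref{low} is a quantitative form of the known fact that marginally stable modes can be stabilized with arbitrarily little energy \cite{lin,pz}. The controller uses repeatedly redesigned sinusoidal experiments, as in \cite{wj}, chosen by a barycentric spanner \cite{ak}, followed by internal model control \cite{mz}.

Section \ref{s2} sets up the problem. Section \ref{s3} describes the controller and states the theorems, which are proved in Section \ref{s4}. Section \ref{s5} concludes.

\section{Problem Formulation}\label{s2}
\subsection{LQ optimal control and regret}
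Let $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$ satisfy
\begin{equation}\label{sys}
x(t+1)=Ax(t)+Bu(t)+Dw(t),\quad x(0)=0,
\end{equation}
where the $w(t)$ are independent standard Gaussian vectors and $W=DD\tp>0$. The weights $Q=Q\tp$ and $R>0$ are known. Write
\[
\theta=[A,B],\quad \varphi=\begin{bmatrix}x\\u\end{bmatrix},\quad M=\mathsf{diag}(Q,R),\quad d=n+m.
\]
A controller $\pi$ chooses $u(t)$ from the states observed up to time $t$ and independent randomness. For symmetric $Y$ we put $|x|_Y^2=x^*Yx$, even if $Y$ is indefinite.

For a symmetric solution $X$ of the ARE
\[
X=Q+A\tp XA-A\tp XB(R+B\tp XB)^{-1}B\tp XA,
\]
set $\Psi=R+B\tp XB$, $K=-\Psi^{-1}B\tp XA$, $F=A+BK$ and $V=[-K,I]$. These relations are equivalent to the identity
\begin{equation}\label{id}
\varphi^*M\varphi'+(\theta\varphi)^*X\theta\varphi'-x^*Xx'=(V\varphi)^*\Psi V\varphi'
\end{equation}
for all $\varphi,\varphi'\in\mathbb C^d$.

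\begin{assumption}\label{ass}
The ARE has a solution for which $F$ is stable and $\Psi>0$.
\end{assumption}

This is the assumption of \cite{lz}, with the condition $\Psi>0$ made explicit. Without that condition, $u=Kx$ does not minimize the right side of (\ref{id}) at $\varphi'=\varphi$.

\begin{definition}
A solution is \emph{semi-stabilizing} if $\Psi>0$ and the spectral radius of $F$ is at most $1$. A stabilizable $\theta$ is \emph{critical} if it has such a solution with spectral radius exactly $1$.
\end{definition}

For stabilizable $\theta$ this solution is unique (see Remark \ref{uniq}). As in \cite{tz}, we use $X$ as the terminal weight and define the regret by
\begin{align}
\Reg_T(\pi,\theta)&=\E\Big[\sum_{t<T}|\varphi(t)|_M^2+|x(T)|_X^2\Big]-T\tr(XW)\notag\\
&=\E\sum_{t<T}|V\varphi(t)|_\Psi^2.\label{reg}
\end{align}
The equality follows from (\ref{id}). If some second moment is infinite, then (\ref{reg}) is $+\infty$ and serves as the definition. With $\theta$ known, $u=Kx$ has zero regret. The minimax regret of a set $\mathcal C$ is
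\[
\Reg_T^*(\mathcal C)=\inf_\pi\sup_{\theta}\Reg_T(\pi,\theta),
\]
where $\theta$ ranges over the members of $\mathcal C$ \emph{that satisfy Assumption \ref{ass}}.

\begin{definition}
Fix a gain $K_0$ and $\kappa\ge2$. The class $\Theta=\Theta(K_0,\kappa)$ consists of all $\theta$ with a semi-stabilizing solution such that $\|\theta\|,\|X\|,\|\Psi^{-1}\|\le\kappa$ and
\[
\|(A+BK_0)^t\|\le\kappa(1-1/\kappa)^t,\quad t\ge0.
\]
For $1\le k\le n$, the class $\Theta_k$ consists of those $\theta\in\Theta$ for which every open disc of radius $1/\kappa$ centered on the unit circle contains at most $k$ eigenvalues of $F$, counted with multiplicity.
\end{definition}

These classes are compact, and $\Theta_n=\Theta$. Constants $c,C>0$ may change from line to line. They depend only on $Q,R,W,K_0,\kappa$ and, in local statements, on the reference system and its neighborhood. We write $\alpha=1/(2k)$.

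\subsection{Frequency responses and low-gain trajectories}
We identify a sequence with its transform $\sum_t\varphi(t)\zeta^t$. The symbol $\int$ denotes the mean over $|\zeta|=1$, and $\|\cdot\|_2$ is the $\ell^2$ norm. A \emph{trajectory of $\theta$ from $x_0$} is a square-summable noise-free solution, that is, a sequence with $x-\zeta\theta\varphi=x_0$. For $\theta\in\Theta$ put
\[
G=\begin{bmatrix}I\\K_0\end{bmatrix}\big(I-\zeta(A+BK_0)\big)^{-1},\quad N=\zeta GB+\begin{bmatrix}0\\I\end{bmatrix}.
\]
Both are bounded by $C$ on the closed disc, and every $\varphi\in\mathbb C^d$ satisfies
\begin{equation}\label{dec}
\varphi=G\,(x-\zeta\theta\varphi)+N\,(u-K_0x).
\end{equation}
For $|\zeta|=1$, the steady response to $u=K_0x+\zeta^{-t}\nu$ is $\zeta^{-t}N(\zeta)\nu$. By (\ref{id}), the Popov function satisfies
\[
\Pi:=N^*MN=(VN)^*\Psi VN\ge0,\quad|\zeta|=1.
\]

Let $p(\zeta)=\det(I-\zeta F)$ and $\lambda>0$. By the Fej\'er--Riesz theorem there is a real polynomial $q$, without zeros in the closed disc, such that $q(0)>0$ and $|q|^2=|p|^2+\lambda$ on the circle. Define $h=p/q$ and
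\begin{align*}
L_{\theta,\lambda}&=(1-h)G+h\begin{bmatrix}I\\K\end{bmatrix}(I-\zeta F)^{-1}.
\end{align*}

\begin{lemma}\label{low}
Let $\theta\in\Theta_k$ and $L=L_{\theta,\lambda}$. Then $L$ is analytic on the closed disc, $Lx_0$ is a trajectory from $x_0$, and
\begin{align}
\textstyle\int\lambda/(|p|^2+\lambda)&\le C\lambda^\alpha,\label{l0}\\
\textstyle\int(\|VL\|^2+\lambda\|L\|^2)&\le C(1+\lambda)\lambda^\alpha,\label{l2}\\
\textstyle\sup_{|\zeta|=1}(\|VL\|^2+\lambda\|L\|^2)&\le C(1+\lambda).\label{linf}
\end{align}
\end{lemma}

\begin{proof}
Put $g=\int\log(1+\lambda/|p|^2)$. Let $\mu_i$ be the eigenvalues of $F$, and let $\omega_i\in[0,\pi]$ be the angle between $\bar\zeta$ and $\mu_i$, taking $\arg0=0$. Since $|\bar\zeta-\mu_i|\ge\omega_i/\pi$, the definition of $\Theta_k$ gives $|p|\ge c\min_i\omega_i^k$. Hence
\[
g\le C\int_0^\infty\log(1+C\lambda\omega^{-2k})\,d\omega=C\lambda^\alpha.
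\]
The left side of (\ref{l0}) is at most $g$.

The function $L$ is an affine combination of two solutions of $x-\zeta\theta\varphi=I$. Its second term is a bounded polynomial matrix divided by $q$, and is annihilated by $V$. Thus $L$ is analytic, and on the circle
\[
\|VL\|\le C|1-h|,\quad \|L\|\le C|1-h|+C/|q|.
\]
As $|h|\le1$, this gives (\ref{linf}). Jensen's formula gives $\int\log|p|=0$ and then $h(0)=e^{-g/2}$. So $\int|1-h|^2\le2-2h(0)\le g$, and (\ref{l2}) follows.
\end{proof}

\begin{remark}\label{uniq}
Along a trajectory from $x_0$, (\ref{id}) gives
\[
\textstyle\sum|\varphi|_M^2=|x_0|_X^2+\sum|V\varphi|_\Psi^2.
\]
Letting $\lambda\to0$ in (\ref{l2}) shows that $|x_0|_X^2$ is the infimum of this sum. Hence $X$ is unique and, by compactness, continuous on $\Theta$.
\end{remark}

\begin{remark}\label{minp}
For one fixed critical system, $p$ may be replaced by the reversed minimal polynomial of $F$, because $p(\zeta)(I-\zeta F)^{-1}$ is still a polynomial. Lemma \ref{low} then holds with $k$ the largest size of a Jordan block of $F$ on the unit circle.
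\end{remark}

\section{Main Results}\label{s3}
We begin with the lower bound. It uses the condition
\begin{equation}\label{obs}
A\xi=\mu\xi,\quad Q\xi=0,\quad|\mu|=1\quad\Longrightarrow\quad\xi=0.
\end{equation}
This holds if $Q$ is nonsingular, or if $A$ has no eigenvalue on the unit circle.

\begin{theorem}\label{th1}{\rm (Lower Bound)}
Let $\theta_*=[A,B]$ be critical and satisfy (\ref{obs}). Let $k$ be the largest size of a Jordan block of its matrix $F$ on the unit circle, and put $\theta_s=(I+sX)\theta_*$. For small $s>0$, the system $\theta_s$ satisfies Assumption \ref{ass}, and its Riccati solution tends to $X$ as $s\to0$. For every large $T$ there are $s_1,s_2\in(0,T^{-2k/(2k+1)}]$ such that every controller satisfies
\[
\max_{i=1,2}\Reg_T(\pi,\theta_{s_i})\ge cT^{2k/(2k+1)}.
\]
If $A$ has no eigenvalue on the unit circle, the same statements hold for $\theta_s=[A,(1-s)B]$.
\end{theorem}

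The controller here may know $T$, $D$ and the two candidate systems.

\begin{remark}
The hypotheses force $Q$ to have a negative eigenvalue. Indeed, if $F\xi=\mu\xi$ and $|\mu|=1$, then (\ref{id}) gives $|\xi|_Q^2+|K\xi|_R^2=0$. For $Q\ge0$ this contradicts (\ref{obs}).
\end{remark}

We now design a controller for a nonempty class $\Theta_k$ and a horizon $T$. It does not use $D$. Let $J$ be the least integer with $2^J\ge T^{2k/(2k+1)}$, put $\lambda_j=2^{-j}$, and pick any $\hat\theta_0\in\Theta_k$. Hats denote quantities computed from the current estimate. All selections are made measurably.

\emph{Exploration.} At stage $j=0,\dots,J-1$, form the compact set
\[
Z_j=\{\hat N(\zeta)\nu:\ |\zeta|=1,\ \nu^*(\hat\Pi(\zeta)+\lambda_jI)\nu\le1\}.
\]
Choose $d$ points $\hat N(\zeta_i)\nu_i$ of $Z_j$ such that each point of $Z_j$ is a combination of them with coefficients of modulus at most $1$. By Cramer's rule, it suffices to maximize the modulus of the determinant in the span of $Z_j$ and pad with zeros. For each $i$, apply
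\[
u(t)=K_0x(t)+v(t)+\operatorname{Re}(\zeta_i^{-t}\nu_i)
\]
for $2^j$ steps, and then the same input with $\operatorname{Im}$ for $2^j$ steps. The exponent $t$ is counted from the start of each block, and $v$ is independent standard Gaussian white noise. Let $\hat\theta_{j+1}$ minimize $\sum|x(t+1)-\theta'\varphi(t)|^2$ over $\theta'\in\Theta_k$, where the sum is over this stage.

\emph{Control.} Put $\hat\theta=\hat\theta_J$, $\lambda=\lambda_J$ and $\hat L=L_{\hat\theta,\lambda}$, and write $[-K_0,I]\hat L=\sum_iP_i\zeta^i$. Restart the clock. Set $e(0)=0$ and $e(t)=x(t)-\hat\theta\varphi(t-1)$ for $t\ge1$, and apply
\begin{equation}\label{imc}
u(t)=K_0x(t)+\sum_{i=0}^tP_{t-i}\,e(i)\mathbf 1_{\{|e(i)|\le T\}}.
\end{equation}
The procedure stops after $T$ steps in total.

The sinusoids may have amplitude of order $2^{j/2}$. They are affordable because they are large only where the estimated Popov function is small.

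\begin{theorem}\label{th2}{\rm (Upper Bound)}
For $1\le k\le n$ and $T\ge1$, this controller satisfies
\[
\sup_{\theta\in\Theta_k}\Reg_T(\pi,\theta)\le CT^{2k/(2k+1)}.
\]
\end{theorem}

The supremum includes the critical members of $\Theta_k$, which have no stabilizing solution. Below, $\asymp$ means equality up to constant factors for all large $T$.

\begin{theorem}\label{th3}{\rm (Sharp Rates)}

1) Let $\theta_*$ be critical and stabilized by $K_0$. Let $k$ be the largest algebraic multiplicity of an eigenvalue of $F$ on the unit circle. Suppose that $Q$ is nonsingular, or that $m=1$ and (\ref{obs}) holds. Then, for every sufficiently large $\kappa$ and all sufficiently small $\rho>0$,
\[
\Reg_T^*(\{\theta\in\Theta:\|\theta-\theta_*\|\le\rho\})\asymp T^{2k/(2k+1)}.
\]

2) For every $n\ge1$ there are weights $Q\le0$ and $R>0$, with $m=1$, such that for all large $\kappa$,
\[
\Reg_T^*(\Theta(0,\kappa))\asymp T^{2n/(2n+1)}.
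\]
The lower bound already holds for a family $[A,bB]$ in which $A$ is stable, $(A,B)$ is controllable, and only the scalar $b$ is unknown.
\end{theorem}

\begin{remark}
In part 2), the input $u=0$ has nonpositive cost, so $X\le0$ by Remark \ref{uniq}. The lower bound therefore remains valid if the terminal term is deleted from the regret.
\end{remark}

For $Q\ge0$ one has $\Psi\ge R$, so $\Psi^{-1}$ is automatically bounded. For indefinite $Q$ this bound cannot be omitted.

\begin{theorem}\label{th4}{\rm (Linear Regret)}
Let $R=1$ and $D=I_2$, and let $\mathcal C$ be the family
\[
A=\begin{bmatrix}0&0\\0&\epsilon\end{bmatrix},\quad
B=\begin{bmatrix}\sqrt{1-j\epsilon^2}\\0\end{bmatrix},\quad
Q=\begin{bmatrix}-1&1\\1&0\end{bmatrix},
\]
with $0<\epsilon\le1/2$ and $j\in\{1,2\}$. Its members satisfy Assumption \ref{ass} and every condition defining $\Theta(0,2)$ except the bound on $\Psi^{-1}$. Their optimal closed-loop poles are $0$ and $\epsilon$. Nevertheless, $\Reg_T^*(\mathcal C)\ge cT$ for all $T\ge2$.
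\end{theorem}

\section{Proofs}\label{s4}
\subsection{Proof of Theorem \ref{th1}:}
In this proof $X,K,F,V,\Psi$ belong to $\theta_*$. Write $\theta_s=\theta_*+s\Gamma$, where $\Gamma=X\theta_*$ or $\Gamma=[0,-B]$, and put
\[
f_s(\varphi)=|\varphi|_M^2+|\theta_s\varphi|_X^2-|x|_X^2.
\]

\emph{Step 1: the perturbation is positive.} By (\ref{id}), in the two cases respectively,
\begin{align*}
f_s(\varphi)&=|V\varphi|_\Psi^2+2s|\Gamma\varphi|^2+s^2|\Gamma\varphi|_X^2,\\
f_s(\varphi)&=|V\varphi-su|_\Psi^2+(2s-s^2)|u|_R^2.
\end{align*}
In both cases, for small $s>0$,
\begin{equation}\label{fs}
c(|V\varphi|^2+s|\Gamma\varphi|^2)\le f_s(\varphi)\le C(|V\varphi|^2+s|\varphi|^2).
\end{equation}

Let $\Gamma_K=\Gamma[I,K\tp]\tp$. We claim that $(F,\Gamma_K)$ is detectable. Suppose that $F\xi=\mu\xi$, $|\mu|=1$ and $\Gamma_K\xi=0$. In the first case $X\xi=0$. Taking $\varphi=(\xi,K\xi)$ in (\ref{id}) then gives $M\varphi=0$. Thus $K\xi=0$, $Q\xi=0$ and $A\xi=\mu\xi$, so $\xi=0$ by (\ref{obs}). In the second case $BK\xi=0$, so $A\xi=\mu\xi$ and again $\xi=0$.

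\emph{Step 2: the perturbed Riccati solution.} For small $s$, the system $\theta_s$ is stabilizable. The form $f_s$ is nonnegative, and is positive definite on $\{x=0\}$. If $f_s(\varphi)=0$ and $\theta_s\varphi=\mu x$ with $|\mu|\ge1$, then $u=Kx$, $\Gamma_Kx=0$ and $Fx=\mu x$, so $\varphi=0$.

These are the hypotheses of the standard semidefinite LQ theorem \cite{lr}. It states that the minimum of $\sum f_s$ over trajectories of $\theta_s$ from $x_0$ is $|x_0|_{Y_s}^2$, where $Y_s\ge0$ and
\begin{equation}\label{ys}
f_s(\varphi)+|\theta_s\varphi|_{Y_s}^2-|x|_{Y_s}^2=|u-K_sx|_{\Psi_s}^2,
\end{equation}
with $\Psi_s>0$ and $K_s$ stabilizing. Hence $\theta_s$ satisfies Assumption \ref{ass}, with solution $X+Y_s$.

Take $L=L_{\theta_*,s}$ as in Remark \ref{minp}. By (\ref{linf}) and the maximum principle, $\|s\Gamma L\|\le C\sqrt s\le1/2$ on the closed disc. So $L(I-\zeta s\Gamma L)^{-1}x_0$ is a trajectory of $\theta_s$ from $x_0$. Now (\ref{l2}) and (\ref{fs}) give $\|Y_s\|\le Cs^\alpha$.

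Define two functions of the observed data,
\[
S_V=\sum_{t<T}|V\varphi(t)|^2,\qquad S_\Gamma=\sum_{t<T}|\Gamma\varphi(t)|^2.
\]
Sum (\ref{ys}) along (\ref{sys}) and take expectations. Using $Y_s\ge0$ and (\ref{fs}), we obtain
\begin{equation}\label{budget}
\E_s[S_V+sS_\Gamma]\le C\big(\Reg_T(\pi,\theta_s)+Ts^\alpha\big).
\end{equation}

\emph{Step 3: $S_V$ and $S_\Gamma$ cannot both be small.} We show that there is $c_1>0$ such that, for all large integers $\ell\le T$, all $s\le\ell^{-k}$ and every controller,
\begin{equation}\label{trade}
\Pb_s\big(S_V+\ell^{-2k}S_\Gamma\ge c_1T/\ell\big)\ge1-C\ell/T.
\end{equation}
Under $\theta_s$,
\begin{equation}\label{dyn}
x(t+1)-Fx(t)=(BV+s\Gamma)\varphi(t)+Dw(t).
\end{equation}
Choose an output injection that stabilizes $(F,\Gamma_K)$. Since $|\Gamma_Kx|\le|\Gamma\varphi|+C|V\varphi|$, it yields
\begin{equation}\label{state}
\sum_{t\le T}|x(t)|^2\le C\Big(S_V+S_\Gamma+\sum_{t<T}|w(t)|^2\Big).
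\end{equation}

A rescaled left Jordan chain provides independent row vectors $e_0,\dots,e_{k-1}$ with $e_iF=\mu(e_i+e_{i-1})$, where $e_{-1}=0$ and $|\mu|=1$. Fix a smooth real function $\gamma_0\not\equiv0$ supported in $[1/4,3/4]$. Put $\gamma(t)=\ell^{-1/2}\gamma_0(t/\ell)$, $\partial\gamma(t)=\gamma(t-1)-\gamma(t)$, and
\[
\beta(t)=\mu^{-t}\sum_{i<k}\partial^i\gamma(t)\,e_i.
\]
For large $\ell$, the sequence $\beta$ is supported in $[1,\ell-2]$, and $c\le\|\beta\|_2\le C$. The chain relation telescopes to
\[
\beta(t-1)-\beta(t)F=\mu^{1-t}\partial^k\gamma(t)\,e_{k-1},
\]
and the right side has $\ell^2$ norm at most $C\ell^{-k}$. Multiply (\ref{dyn}) by $\beta(t)$, sum by parts, and apply the Cauchy--Schwarz inequality:
\[
\Big|\sum_{t<\ell}\beta Dw\Big|^2\le C\sum_{t<\ell}\big(\ell^{-2k}|x|^2+|V\varphi|^2+s^2|\Gamma\varphi|^2\big).
\]
The same holds, with $\beta$ shifted, on each of $\lfloor T/\ell\rfloor$ consecutive blocks. The left sides are independent. They have variance at most $C$, and mean at least $c$ because $W>0$. By Chebyshev's inequality, with probability at least $1-C\ell/T$, their sum is at least $cT/\ell$ and $\sum_{t<T}|w|^2\le CT$. On this event (\ref{state}) gives
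\[
cT/\ell\le C(S_V+\ell^{-2k}S_\Gamma+\ell^{-2k}T).
\]
The last term is absorbed for large $\ell$. This proves (\ref{trade}).

\emph{Step 4: two indistinguishable systems.} For a small constant $\epsilon\in(0,1)$, set
\[
\ell=\lceil\epsilon^{-2}T^{1/(2k+1)}\rceil,\quad s_1=(\epsilon\ell)^{-2k},\quad s_2=(\epsilon/\ell)^{2k}.
\]
Then $s_2<s_1\le T^{-2k/(2k+1)}$, and $s_1\le\ell^{-k}$ for large $T$. Suppose that both regrets are at most $\epsilon T/\ell$. By (\ref{budget}), with $C$ independent of $\epsilon$,
\[
\E_{s_2}S_V\le C\epsilon T/\ell,\qquad \ell^{-2k}\E_{s_1}S_\Gamma\le C\epsilon^{2k-1}T/\ell.
\]
Let $\mathcal A=\{S_V\ge c_1T/(2\ell)\}$. Markov's inequality and (\ref{trade}) give
\[
\Pb_{s_2}(\mathcal A)\le C\epsilon,\qquad\Pb_{s_1}(\mathcal A)\ge1-C\epsilon-C\ell/T.
\]
On the other hand, the chain rule for relative entropy gives
\begin{align*}
\mathrm{KL}(\Pb_{s_1}\|\Pb_{s_2})&=\tfrac12(s_1-s_2)^2\,\E_{s_1}\sum_{t<T}|\Gamma\varphi|_{W^{-1}}^2\\
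&\le CT(\epsilon\ell)^{-(2k+1)}\le C\epsilon^{2k+1}.
\end{align*}
For small $\epsilon$ and large $T$, this contradicts Pinsker's inequality. So one of the regrets exceeds $\epsilon T/\ell\ge cT^{2k/(2k+1)}$.

\subsection{Proof of Theorem \ref{th2}:}
Fix the true system $\theta\in\Theta_k$. Call $\hat\theta\in\Theta_k$ \emph{$\Lambda$-accurate} if $\delta=\hat\theta-\theta$ satisfies
\[
\|\delta\|^2\le\Lambda,\qquad|\delta N\nu|^2\le\Lambda\,\nu^*(\Pi+\Lambda I)\nu
\]
for all $\nu\in\mathbb C^m$ and $|\zeta|=1$. This allows an error of order $\sqrt\Lambda$ in general, but only of order $\Lambda$ where the Popov function vanishes. The property persists when $\Lambda$ increases, and every member of $\Theta_k$ is $\bar\Lambda$-accurate for a constant $\bar\Lambda\ge1$.

The next lemma shows that a trajectory with small regret according to an accurate model has small true regret.

\begin{lemma}\label{acc}
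Let $\hat\theta$ be $\Lambda$-accurate, with $0<\Lambda\le\bar\Lambda$.

1) On the circle, $c(\Pi+\Lambda I)\le\hat\Pi+\Lambda I\le C(\Pi+\Lambda I)$.

2) For $\varphi\in\mathbb C^d$ and $|\zeta|=1$,
\[
|\delta\varphi|\le C\sqrt\Lambda\big(|x-\zeta\theta\varphi|+|V\varphi|+\sqrt\Lambda|\varphi|\big).
\]
The same holds with $\hat\theta,\hat V$ on the right.

3) Every trajectory $\varphi$ of $\theta$ from $x_0$ satisfies
\[
\|V\varphi\|_2^2\le C\big(\|\hat V\varphi\|_2^2+\Lambda\|\varphi\|_2^2+\Lambda^\alpha|x_0|^2\big).
\]
\end{lemma}

\begin{proof}
Applying (\ref{dec}) for $\hat\theta$ to $N\nu$ gives
\begin{equation}\label{nn}
\hat N-N=\zeta\hat G\delta N.
\end{equation}
Therefore
\[
|\nu^*(\hat\Pi-\Pi)\nu|\le C|\delta N\nu||\nu|\le\tfrac12\nu^*\Pi\nu+C\Lambda|\nu|^2,
\]
which proves 1).

For 2), use (\ref{dec}) to write $\varphi=Ge+N\nu$, with $e=x-\zeta\theta\varphi$. Then $|\nu|\le C|\varphi|$ and $\nu^*\Pi\nu\le C(|V\varphi|+|e|)^2$, so the bound follows from the definition of accuracy. By (\ref{nn}) and 1), we also have $|\delta\hat N\nu|^2\le C\Lambda\nu^*(\hat\Pi+\Lambda I)\nu$. The same argument thus applies to $\hat\theta$.

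For 3), let $\varphi^0=L_{\theta,\Lambda}x_0$. Then $y=\varphi-\varphi^0$ is a trajectory of $\theta$ from $0$. Put
\begin{align*}
H&=\|\hat V\varphi\|_2+\sqrt\Lambda\|\varphi\|_2+\Lambda^{\alpha/2}|x_0|,\\
Y&=\|Vy\|_2+\sqrt\Lambda\|y\|_2.
\end{align*}
By (\ref{l2}),
\begin{equation}\label{hy}
\|V\varphi^0\|_2+\sqrt\Lambda\|y\|_2\le CH,\quad\|V\varphi\|_2\le Y+CH.
\end{equation}
Sum (\ref{id}) over the pairs $(\varphi(t),y(t))$, once for $\theta$ and once for $\hat\theta$. The telescoping terms vanish, since $y$ starts from $0$. Subtracting the two results gives
\begin{multline*}
\langle\hat V\varphi,\hat\Psi\hat Vy\rangle-\langle V\varphi,\Psi Vy\rangle\\
=\langle\hat\theta\varphi,\hat X\hat\theta y\rangle-\langle\theta\varphi,\hat X\theta y\rangle,
\end{multline*}
where $\langle\cdot,\cdot\rangle$ is the $\ell^2$ inner product. By Parseval's identity, the right side has modulus at most
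\begin{equation}\label{err}
\textstyle C\int(|\delta\varphi||y|+|\varphi||\delta y|).
\end{equation}
Part 2) gives $\|\delta y\|_2\le C\sqrt\Lambda\,Y$. Using (\ref{err}) with $\varphi$ replaced by $y$, we first obtain $\|\hat Vy\|_2\le CY$.

The state part $y_x$ of $y$ satisfies $(I-\zeta F)y_x=\zeta BVy$. Hence $|p||y|\le C|Vy|$ on the circle, and
\[
|y|^2\le C\,\frac{|Vy|^2+\Lambda|y|^2}{|p|^2+\Lambda}.
\]
By (\ref{l0}) and the Cauchy--Schwarz inequality, $\sqrt\Lambda\int|y|\le C\Lambda^{\alpha/2}Y$. Part 2) and (\ref{hy}) now give
\begin{align*}
\textstyle\int|\delta\varphi||y|&\le\textstyle C|x_0|\sqrt\Lambda\int|y|\\
&\quad+C(\|V\varphi\|_2+\sqrt\Lambda\|\varphi\|_2)\sqrt\Lambda\|y\|_2\\
&\le C(HY+H^2).
\end{align*}
Also $\int|\varphi||\delta y|\le CHY$. It follows that $|\langle V\varphi,\Psi Vy\rangle|\le C(HY+H^2)$. Subtract $\langle V\varphi^0,\Psi Vy\rangle$, and use $\Psi\ge I/\kappa$ and (\ref{hy}). This yields $Y^2\le C(HY+H^2)$. Thus $Y\le CH$, and 3) follows from (\ref{hy}).
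\end{proof}

We say that a random variable has \emph{bounded moments} if each of its $L^\tau$ norms, $1\le\tau<\infty$, is bounded independently of $\theta$, $T$ and the stage. Let $\Lambda_j$ be the least $\Lambda\ge\lambda_j$ for which $\hat\theta_j$ is $\Lambda$-accurate, and put $r_j=\Lambda_j/\lambda_j$. We control $r_j$ by a contraction. This avoids a union bound over the stages and the logarithm that it would cost.

\begin{lemma}\label{expl}
The variables $r_j$ have bounded moments, and the expected regret of stage $j$ is at most $C2^j$.
\end{lemma}

\begin{proof}
Fix $j$ and put $\ell=2^j$, $\delta=\hat\theta_j-\theta$ and $\eta=\hat\theta_{j+1}-\theta$. Let $x_0$ be the state at the start of the stage. All sinusoids used up to and including this stage have $|\nu_i|^2\le\ell$. Since $K_0$ is uniformly stabilizing, $|x_0|^2/\ell$ has bounded moments.

Condition on the past. Write $\varphi=\bar\varphi+\tilde\varphi$, where $\tilde\varphi$ is the response from zero to the noises $w,v$ of this stage. With sums over the $2d\ell$ steps of the stage, define
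\[
\Phi=\sum\varphi\varphi\tp,\qquad\Xi=\sum\varphi(t)(Dw(t))\tp,
\]
and let $\bar\Phi$ be the conditional mean of $\Phi$. After the first step, $\tilde\varphi(t)$ has covariance at least $cI$. Hence
\begin{equation}\label{gram}
\textstyle\bar\Phi\ge\sum\bar\varphi\bar\varphi\tp+c\ell I.
\end{equation}
Put $\sigma=\|\bar\Phi^{-1/2}\Xi\|_F^2$ and $\Delta=\bar\Phi^{-1/2}\Phi\bar\Phi^{-1/2}-I$. By orthogonality of martingale differences, $\sigma$ has conditional mean $d\tr W$.

The stacked vector $\tilde\varphi$ is Gaussian with covariance at most $CI$. For columns $a,b$ of $\bar\Phi^{-1/2}$, (\ref{gram}) therefore gives
\begin{align*}
\textstyle\operatorname{Var}\sum(a\tp\bar\varphi)(b\tp\tilde\varphi)&\le\textstyle C|b|^2\sum(a\tp\bar\varphi)^2\le C/\ell,\\
\textstyle\operatorname{Var}\sum(a\tp\tilde\varphi)(b\tp\tilde\varphi)&\le C\ell|a|^2|b|^2\le C/\ell.
\end{align*}
So the entries of $\Delta$ have mean zero and variance at most $C/\ell$. The entries of $\Delta$ and $\Xi$ are polynomials of degree at most two in Gaussian variables. For such polynomials, the $L^\tau$ norm is at most $C_\tau$ times the $L^2$ norm \cite[Ch.~5]{jan}. Thus $\sigma$ has bounded moments, and the event $\mathcal B=\{\|\Delta\|>1/2\}$ has probability at most $C_\tau\ell^{-\tau}$ for every $\tau$.

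Since $\theta\in\Theta_k$, the least squares property gives $\tr(\eta\Phi\eta\tp)\le2\tr(\eta\Xi)$. Off $\mathcal B$ this implies $\tr(\eta\bar\Phi\eta\tp)\le16\sigma$, and so
\begin{equation}\label{ls}
\textstyle\sum|\eta\bar\varphi|^2+\ell\|\eta\|^2\le C\sigma.
\end{equation}
On $\mathcal B$ we have $\|\eta\|\le2\kappa$. Hence $\ell\|\eta\|^2$ has bounded moments. Applying this to the preceding stage, or $\|\delta\|\le2\kappa$ if $j=0$, shows that
\[
\chi=1+|x_0|^2/\ell+\ell\|\delta\|^2
\]
has bounded moments too.

Let $\psi_i=N(\zeta_i)\nu_i$. On each block, $\bar\varphi$ is the real or imaginary part of $\zeta_i^{-t}\psi_i$, plus a transient of energy at most $C\ell\chi$. Adding the two blocks for $i$ and using (\ref{ls}), we get $|\eta\psi_i|^2\le C\sigma\chi/\ell$ off $\mathcal B$.

Now let $(\zeta,\nu)$ satisfy $\nu^*(\hat\Pi+\lambda_jI)\nu\le1$. Then $|\nu|^2\le\ell$, so (\ref{nn}) gives $|(\hat N-N)\nu|^2\le C\chi$. This applies in particular to each $(\zeta_i,\nu_i)$. By the choice of the $d$ points, off $\mathcal B$,
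\[
|\eta N\nu|\le\sum_i|\eta\psi_i|+C\|\eta\|\sqrt\chi\le C\sqrt{\sigma\chi\lambda_j}.
\]
Put $b=C\sigma\chi\lambda_j$, with $C$ large. Homogeneity, Lemma \ref{acc}, part 1), and (\ref{ls}) give
\[
\|\eta\|^2\le b,\qquad|\eta N\nu|^2\le b\,\nu^*(\Pi+\Lambda_jI)\nu
\]
for all $\zeta,\nu$. So $\hat\theta_{j+1}$ is $(b+\sqrt{b\Lambda_j})$-accurate off $\mathcal B$. It is always $\bar\Lambda$-accurate. Consequently,
\[
r_{j+1}\le\tfrac12r_j+1+C\sigma\chi+C\ell\,\mathbf 1_{\mathcal B}.
\]
As $r_0\le\bar\Lambda$, Minkowski's inequality and induction prove the first claim.

Finally, $|V\psi_i|^2\le C\nu_i^*(\hat\Pi+\Lambda_jI)\nu_i\le Cr_j$. Adding the transients and the noise response, the conditional regret of the stage is at most $C\ell(r_j+\chi)$.
\end{proof}

By Lemma \ref{expl}, exploration costs at most $C/\lambda$ in total. It remains to treat the control phase. Put $r=r_J$, $\Lambda=r\lambda$ and $\delta=\hat\theta-\theta$, and let $x_0$ be the initial state of this phase. Both $r$ and $\lambda|x_0|^2$ have bounded moments.

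First omit the indicator in (\ref{imc}). By (\ref{dec}) for $\hat\theta$, the following hold as formal power series:
\[
\varphi=\hat Gx_0+\hat Le,\qquad e=\zeta(Dw-\delta\varphi).
\]
Lemma \ref{acc}, part 2), and (\ref{linf}) give, on the circle,
\[
\|\delta\hat L\|\le C\sqrt\Lambda(1+\sqrt{\Lambda/\lambda})\le C_0r\sqrt\lambda.
\]
Let $\Omega=\{C_0r\sqrt\lambda\le1/2\}$, an event determined by the exploration data. On $\Omega$, the function $S=(I+\zeta\delta\hat L)^{-1}$ is analytic and bounded by $2$ on the closed disc, and
\begin{equation}\label{loop}
e=\zeta S(Dw-\delta\hat Gx_0).
\end{equation}
The columns of $\hat LS$ are trajectories of the \emph{true} system from the unit vectors, because for them
\[
x-\zeta\theta\varphi=(I+\zeta\delta\hat L)S=I.
\]
Lemma \ref{acc}, part 3), and (\ref{l2}) for $\hat\theta$ therefore give
\[
\textstyle\int\|V\hat LS\|^2\le C(r\lambda^\alpha+\Lambda^\alpha)\le Cr\lambda^\alpha.
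\]
By (\ref{loop}), the conditional regret of this linear loop on $\Omega$ is at most $Cr(T\lambda^\alpha+|x_0|^2)$. Its expectation is at most $C(T\lambda^\alpha+1/\lambda)$.

We now restore the indicator. Since $\lambda\le T^{-2/3}$ and $r$ has bounded moments, $\Pb(\Omega^c)$ decays faster than every power of $T$. On $\Omega$, each $e(t)$ in (\ref{loop}) is conditionally Gaussian, with covariance at most $CI$ and mean of norm at most $C|x_0|$. Moreover, $|x_0|/\sqrt T$ has bounded moments. So the probability that $\Omega$ occurs and some $|e(t)|$, $t\le T$, exceeds $T$ also decays faster than every power. Outside these two exceptional events, the actual loop equals the linear loop.

The sum in (\ref{imc}) is always at most $CT^3$ in norm, since $\|P_i\|\le C\lambda^{-1/2}$. As $K_0$ is stabilizing, $\sum|V\varphi|^2$ has $L^2$ norm at most $CT^7$. By the Cauchy--Schwarz inequality, the exceptional events contribute at most $C$. Altogether,
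\[
\Reg_T(\pi,\theta)\le C(1/\lambda+T\lambda^{1/(2k)})\le CT^{2k/(2k+1)}.
\]

\subsection{Proof of Theorem \ref{th3}:}
\emph{Part 1).} Take $\kappa$ so large that two conditions hold. First, $\Theta$ contains every system whose matrices and semi-stabilizing solution are close enough to those of $\theta_*$. Second, each disc of radius $2/\kappa$ centered on the circle contains at most $k$ eigenvalues of $F$. By the continuity in Remark \ref{uniq}, a small neighborhood of $\theta_*$ in $\Theta$ lies in $\Theta_k$. Theorem \ref{th2} gives the upper bound.

If $m=1$, stabilizability gives $\operatorname{rank}(\mu I-F)\ge n-1$ for $|\mu|=1$. Each such eigenvalue has a single Jordan block, and Theorem \ref{th1} gives the lower bound.

Now let $Q$ be nonsingular. By coupling the blocks of the real Jordan form with small entries, choose a real $F'$ near $F$ that has the same characteristic polynomial and one Jordan block per eigenvalue. Put
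\begin{gather*}
K'=-R^{-1}B\tp XF',\qquad A'=F'-BK',\\
Q'=X-K'^{\mathsf T}RK'-F'^{\mathsf T}XF'.
\end{gather*}
Substituting $u=K'x+v$ verifies (\ref{id}) for $(A',B,Q',R)$, with gain $K'$ and the same $X$ and $\Psi$. At $F'=F$ these formulas return $K,A,Q$, so $(A',Q')$ is near $(A,Q)$.

Since $Q$ is nonsingular, $U\mapsto U\tp QU$ is a submersion at $I$ onto the symmetric matrices. Hence $Q'=U\tp QU$ for some $U$ near $I$. The system $[UA'U^{-1},UB]$ is then critical for the original weights $(Q,R)$. It and its Riccati solution are arbitrarily close to those of $\theta_*$. It satisfies (\ref{obs}), and its largest Jordan block on the circle has size $k$. Applying Theorem \ref{th1} to it gives the lower bound.

\emph{Part 2).} We use a Butterworth filter as the plant. By the Fej\'er--Riesz theorem, there are $R>0$ and a real monic polynomial $a$ of degree $n$, with all zeros in the open disc, such that
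\[
R|a(z)|^2=1+|z-1|^{2n},\quad|z|=1.
\]
Let $(A,B)$ be the controllable companion pair for which
\[
(zI-A)^{-1}B=(1,z,\dots,z^{n-1})\tp/a(z).
\]
Put $\theta_*=[A,B]$ and $Q=\mathsf{diag}(-1,0,\dots,0)$. Choose $K$ so that $F=A+BK$ has characteristic polynomial $(z-1)^n$.

For $x=(1,z,\dots,z^{n-1})\tp$ and $u=a(z)$, we have $u-Kx=(z-1)^n$. So the form $|\varphi|_M^2-|u-Kx|^2$ vanishes at these vectors when $|z|=1$. Write it in the coordinates $(x_1,\dots,x_{n+1})$, where $x_{n+1}$ is the last entry of $\theta_*\varphi$. Its symmetric matrix $H$ then has zero sum along every diagonal.

For $1\le i,j\le n$, set $X_{ij}=\sum_{0\le l<\min(i,j)}H_{i-l,j-l}$. Then $H=\mathsf{diag}(X,0)-\mathsf{diag}(0,X)$, so the form equals $|x|_X^2-|\theta_*\varphi|_X^2$. This is (\ref{id}) with $\Psi=1$.

Thus $\theta_*$ is critical, and the companion matrix $F$ has one Jordan block, of size $n$. Since $A$ is stable, Theorem \ref{th1} applies to $[A,(1-s)B]$. For large $\kappa$ and small $s$ these systems lie in $\Theta(0,\kappa)$. Theorem \ref{th2} with $k=n$ gives the matching upper bound.

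\subsection{Proof of Theorem \ref{th4}:}
Put $b_j=\sqrt{1-j\epsilon^2}$ and
\[
X_j=\begin{bmatrix}-1&1\\1&-b_j^2/(j(1-\epsilon^2))\end{bmatrix}.
\]
Direct expansion gives
\[
|\varphi|_M^2+|\theta\varphi|_{X_j}^2-|x|_{X_j}^2=j(\epsilon u+b_jx_2/j)^2.
\]
So $\Psi=j\epsilon^2>0$ and $K=[0,-b_j/(j\epsilon)]$, and $F$ is triangular with eigenvalues $0$ and $\epsilon$. Moreover $\|X_j\|\le2$, $\|\theta\|\le1$ and $\|A^t\|\le2^{-t}$. This proves the claims about the members of $\mathcal C$.

Fix $T\ge2$ and a small $\epsilon$, and let $\Pb_j$ be the law under system $j$. Put $S_j=\sum_{t<T}(\epsilon u+b_jx_2/j)^2$, so that the regret on system $j$ is $j\,\E_jS_j$. On every path,
\[
S_1+S_2\ge\tfrac12(b_1-b_2/2)^2\sum_{t<T}x_2(t)^2\ge c\sum_{t\le T-2}w_2(t)^2.
\]
Hence there is an absolute constant $c_2\in(0,1)$ with $\Pb_1(S_1+S_2\ge c_2T)\ge3/4$.

Suppose that both regrets are at most $c_2T/16$. Then $\epsilon^2\E_1\sum u^2\le CT$. Since $|b_1-b_2|\le\epsilon^2$,
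\[
\mathrm{KL}(\Pb_1\|\Pb_2)=\tfrac12(b_1-b_2)^2\,\E_1\sum_{t<T}u^2\le C\epsilon^2T.
\]
Take $\epsilon$ to be a small multiple of $T^{-1/2}$, so that the total variation distance is at most $1/8$. Markov's inequality gives $\Pb_j(S_j\ge c_2T/2)\le1/8$ for $j=1,2$. Therefore $\Pb_1(S_1+S_2\ge c_2T)\le3/8$, a contradiction.

\section{Conclusions}\label{s5}
A stabilizing Riccati solution does not guarantee the uniform $\sqrt T$ regret familiar from positive definite weights. For nondegenerate Gaussian noise and the bounded classes $\Theta$, the worst rate in dimension $n$ is exactly $T^{2n/(2n+1)}$. For nonsingular $Q$, the rate near a critical system is set by the largest multiplicity of a closed-loop pole on the unit circle. Without a bound on $\Psi^{-1}$, no uniform sublinear rate holds in general. These are worst-case statements, and they are consistent with asymptotic optimality on each fixed system.

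The lower bounds also apply to any wider model that contains these Gaussian systems, including that of \cite{lz}. The upper bound uses knowledge of the horizon and of the class $\Theta_k$, including a stabilizing gain, and we make no claim about its computational cost. Degenerate and non-Gaussian noise are not treated here.

\end{document}
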